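# Gated Recurrent Neural Network Controllers for Partially Observed Systems: One Convex Stability Condition for All Plant Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) supply the memory needed for control under partial observation. For plants described by integral quadratic constraints (IQCs), Gu et al. (2022) train them inside a convex inner approximation of the stabilizing weights. Later convexifications are lossless only for a quadratic certificate and a fixed plant multiplier. We remove both restrictions by passing the RNN through a gate with a scalar budget.

Given one linear controller that is strictly certified at the desired rate, we derive a matrix inequality that is jointly linear in the gate, the Lyapunov matrix and the plant multiplier. It guarantees exponential stability at that rate for all network weights. The resulting convex set exactly reproduces every bias-free RNN with Lipschitz activations that has a strict dissipation certificate, for any multiplier in the given class and any quadratically bounded storage function. The network needs one extra hidden state per state of the plant and the IQC filter. For ReLU networks, and IQCs that can be satisfied from every state, the covered networks include all those that are internally robustly stabilizing under the IQC description. A six-state example shows that no continuous change of variables among certified controllers can achieve this coverage.

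## 1 Introduction

Reinforcement learning can tune a neural controller for rewards that classical synthesis cannot handle, but a high reward does not imply stability. A common remedy is to confine the search to parameters for which stability has been proved. Such a set should be convex, so that the constraint can be enforced during training. It should also be large, so that good controllers are not excluded in advance.

Gu et al. (2022) constructed such a set for RNN controllers and partially observed uncertain plants. Their main theorem gives a linear matrix inequality (LMI) that implies exponential stability at a prescribed rate. It is conservative because it uses a quadratic Lyapunov function, replaces the activations by sector bounds, and linearizes around a previous iterate.

Junnarkar et al. (2022, 2024) removed the linearization by a change of variables. Their conditions keep the quadratic Lyapunov function and the sector bounds, and they are convex only once the multiplier of the plant uncertainty is fixed. The last restriction is inherent in the approach: controllers certified by different multipliers can lie in different connected components of the certified set.

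**Paper contributions.** We attach to the RNN a gate that limits its deviation from a base controller. We assume that one strictly certified linear base controller is known, and that the networks are bias-free with Lipschitz activations vanishing at zero.

Our main result, Theorem 4.1, is an LMI that is jointly linear in all its variables, including the plant multiplier. It has no linearization point, and its size does not depend on the network. Every solution guarantees the exponential rate of Gu et al. for arbitrary weights, even if they change at every time step. Conversely, every RNN with a strict dissipation certificate is reproduced by a feasible point, with no new neurons in the network and with one extra hidden state per state of the plant and filter. Its storage function need only be quadratically bounded, and its multiplier need not be related to that of the base controller.

Theorem 4.2 shows that this covers every controller satisfying the condition of Gu et al. strictly, or at any faster rate. For ReLU networks and IQCs that can be satisfied from every state, it covers every internally robustly stabilizing network. The gate can itself be built from ReLU neurons, with a tolerance that depends on the network to be reproduced.

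**Paper outline.** Section 2 reviews earlier work. Section 3 introduces the gate for linear time-invariant (LTI) plants, and Section 4 gives the main results for uncertain plants. Section 5 separates them from earlier conditions by an explicit example. Proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $|x|_P^2=x^\top Px$, and $a_+=\max(a,0)$. Tuples denote stacked column vectors, and a superscript $+$ denotes the next time step. The map $\operatorname{clip}_c$ truncates each entry of a vector to $[-c,c]$. A rate $\rho\in(0,1]$ is fixed throughout, and
$$\|v\|_{\rho,N}^2=\sum_{k=0}^N\rho^{-2k}\|v(k)\|^2 .$$

## 2 Related Work

**Convex Synthesis of Neural Network Controllers.** The closest works are Gu et al. (2022) and its two successors. Junnarkar et al. (2022) adapt the change of variables of Scherer et al. (1997) to full-order recurrent equilibrium networks. For LTI plants their condition is equivalent to the quadratic sector condition. For nonlinear plants they alternate between the controller and the plant multiplier. Junnarkar et al. (2024) extend this partial convexification to dissipativity in continuous time. They can prescribe a closed-loop gain, which we do not attempt. Calafiore and El Ghaoui (2026) and Junnarkar et al. (2026) instead use nonconvex training followed by verification. The link between convexification and connectedness is studied by Hu and Zheng (2022).

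**Youla Parameterizations and Stabilizing Wrappers.** For a known linear plant, nonlinear Youla parameterizations describe all contracting and Lipschitz closed loops through a stable operator (Wang et al. 2023; Barbara et al. 2025). For state feedback, Furieri et al. (2025) let a stable operator set the magnitude of the input and a free network set its direction. They handle model error by a small-gain condition. Our nominal result is close to these in spirit, and the main novelty lies in the uncertain case.

Correcting a policy at its output is also an established idea, by projection (Donti et al. 2021) or by a fallback controller (Li et al. 2022; Bolychev et al. 2025). Running energy accounts appear in passivity-based control (Hannaford and Ryu 2002), and Saccani et al. (2026) use gain budgets for online policy updates. What we add is a budget for partially observed IQC plants that is certified by one LMI and is lossless over all multipliers.

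**Information States and the S-Procedure.** We construct the gate by the forward dynamic programming of $H_\infty$ estimation and IQC model validation (James and Baras 1995; Savkin and Petersen 1996). The passage from robust stability to a multiplier adapts the time-shift argument of Megretski and Treil (1993), which Savkin and Petersen (1995) extended to nonlinear controllers, together with the available storage of Willems (1972). We do not claim these techniques as new, and we prove the versions we need.

## 3 Partially Observed Linear Systems

### 3.1 Problem Formulation

We begin with a known LTI plant
$$x^+=A_Gx+B_Gu,\qquad y=C_Gx, \tag{1}$$
where $x\in\mathbb R^{n_G}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. An *RNN controller* $K$ is a system
$$\begin{aligned}
\xi^+&=A_K\xi+B_{K1}w+B_{K2}y,\qquad \xi(0)=0,\\
u&=C_{K1}\xi+D_{K1}w+D_{K2}y,\\
w&=\phi(C_{K2}\xi+D_{K3}y+D_{K4}w),
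\end{aligned}\tag{2}$$
with $n_\xi$ hidden states and $n_\phi$ neurons. The activation $\phi$ acts entrywise, is globally Lipschitz, and satisfies $\phi(0)=0$. The matrix $D_{K4}$ is strictly lower triangular, which allows several layers. Gu et al. take $D_{K4}=0$.

**Assumption 1.** An LTI base controller $(A_0,B_0,C_0,D_0)$ is known whose closed loop with (1) has spectral radius less than $\rho$.

**Problem 1.** Find a convex set of controller parameters such that every member stabilizes the plant at rate $\rho$, and every RNN that stabilizes it with a margin is reproduced by a member.

Here one controller *reproduces* another if, started from zero, the two give the same sequence $u$ for every sequence $y$.

### 3.2 Controllers Parameterization

The controller has three parts, all started from zero. The first is the base controller, in the observer form familiar from anti-windup design:
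$$u_0=C_0\xi_0+D_0y,\qquad \xi_0^+=A_0\xi_0+B_0y+L_0(u-u_0). \tag{3}$$
We fix $L_0$ so that $A_0-L_0C_0$ has spectral radius less than $\rho$. Appendix A.1 shows that this is possible.

The second part is a network of the form (2) with one more linear read-out:
$$\begin{bmatrix}\xi^\sharp\\u^\sharp\\t\end{bmatrix}
=\begin{bmatrix}A_K&B_{K1}&B_{K2}\\C_{K1}&D_{K1}&D_{K2}\\T_1&T_2&T_3\end{bmatrix}
\begin{bmatrix}\xi\\w\\y\end{bmatrix}, \tag{4}$$
with $w$ as in (2). The vectors $\xi^\sharp$ and $u^\sharp$ are proposals for the next hidden state and the input. The vector $t\in\mathbb R^{n_G}$ is the network's guess of $A_Gx$. We collect all the weights in $\theta$.

The third part is the gate. It has a state estimate $\hat x$, a scalar budget $s$, and a symmetric matrix parameter $\Sigma$. With $h=(\hat x,y,t)$ and $n_g=n_u+n_\xi$, it computes
$$\begin{aligned}
b&=\rho^2s+h^\top\Sigma h, & g&=\operatorname{clip}_{\sqrt{b_+/n_g}}\big(u^\sharp-u_0,\ \xi^\sharp\big),\\
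s^+&=b-\|g\|^2, & (u-u_0,\ \xi^+)&=g,\\
\hat x^+&=t+B_Gu .
\end{aligned}\tag{5}$$
We call (3)–(5) the *gated controller* $\pi_{\theta,\Sigma}$. The network earns $h^\top\Sigma h$, which may be negative. It pays for its hidden state and for its deviation from the base controller. When $b\le0$, the base controller acts alone.

### 3.3 Convex Lyapunov Condition

The stability condition says that the earnings are smaller than the decrease in the weighted estimation error, whatever the true state is. Define the following matrices, acting on $(x,\hat x,t)$:
$$E_+=\begin{bmatrix}A_G&0&-I\end{bmatrix},\quad E=\begin{bmatrix}I&-I&0\end{bmatrix},\quad
H=\begin{bmatrix}0&I&0\\C_G&0&0\\0&0&I\end{bmatrix}.$$
The condition is
$$P\succ0,\qquad \mathcal L(P,\Sigma):=E_+^\top PE_+-\rho^2E^\top PE+H^\top\Sigma H\prec0 . \tag{6}$$
It defines the convex set $\mathcal C=\{(\theta,\Sigma):\text{(6) holds for some }P\}$, in which $\theta$ is unconstrained.

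**Theorem 3.1 (Convex Parameterization).** *Let Assumption 1 hold.*

*(a) For every $(\theta,\Sigma)\in\mathcal C$, the closed loop of (1) and $\pi_{\theta,\Sigma}$ satisfies $\|x(k)\|\le c\rho^k\|x(0)\|$, with $c$ independent of $\theta$.*

*(b) Let $K$ be an RNN whose closed loop satisfies $\|(x(k),\xi(k))\|\le c'\rho_1^k\|(x(0),\xi(0))\|$ from all initial states, for some $c'$ and some $\rho_1<\rho$. Then $K$ is reproduced by a member of $\mathcal C$ whose network has the same neurons as $K$ and $n_G$ more hidden states.*

The proof is in Appendix A.5.

**Remark 3.1.** Part (b) goes beyond quadratic sector conditions. For $x^+=u$ and $y=x$, the controller $u=-2y_+$ reaches the origin in two steps, so it is covered at every rate.

Now suppose the sector bounds are also slope bounds, as they are for ReLU and $\tanh$. The conditions of Gu et al. (2022) and Junnarkar et al. (2022) then apply to differences of trajectories. Hence two trajectories with the same measurement offset stay within a constant factor of their initial distance. With offset $3$, however, the loop $x^+=-2(x+3)_+$ has an unstable equilibrium at $x=-2$. So no realization of this controller with such activations satisfies those conditions.

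### 3.4 Projected Policy Gradient

The training scheme of Gu et al. simplifies on $\mathcal C$. After a gradient step produces $(\theta',\Sigma')$, one keeps $\theta'$ and solves
$$\min_{P,\Sigma}\ \|\Sigma-\Sigma'\|_F\quad\text{subject to}\quad P\succeq I,\quad \mathcal L(P,\Sigma)\preceq-I . \tag{7}$$
The feasible set is the same at every iteration, and any feasible point gives stability. The normalization loses none of the controllers in Theorem 3.1(b), because the proof allows all large multiples of one solution of (6).

**Remark 3.2.** The matrix $\mathcal L$ has size $3n_G$, whatever $n_\xi$ and $n_\phi$ are. We make no claim about convergence of the gradient iteration.

## 4 Partially Observed Nonlinear Systems with Uncertainty

We now take the uncertain plant of Gu et al.:
$$x^+=A_Gx+B_{G1}q+B_{G2}u,\quad p=C_{G1}x+D_{G1}q,\quad y=C_{G2}x,\quad q=\Delta(p), \tag{8}$$
where $\Delta$ is causal and bounded. Let $r$ be the output of an LTI filter $\Psi$ with input $(p,q)$, state $\psi$, and $\psi(0)=0$. The operator $\Delta$ satisfies the *$\rho$-hard IQCs* (Lessard et al. 2016) given by $\Psi$ and a set $\mathcal M$ of symmetric matrices if, for every input $p$,
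$$\sum_{k=0}^N\rho^{-2k}r(k)^\top Mr(k)\ge0\qquad\text{for all }N\ge0\text{ and }M\in\mathcal M. \tag{9}$$
We may and do take $\mathcal M$ to be a closed convex cone.

Together, the plant and the filter form an extended system with state $x_e=(x,\psi)\in\mathbb R^{n_e}$. After adding disturbances $d_x$ and $d_y$, it reads
$$x_e^+=A_ex_e+B_{e1}q+B_{e2}u+d_x,\quad r=C_{e1}x_e+D_{e1}q,\quad y=C_{e2}x_e+d_y. \tag{10}$$
For a trajectory with an arbitrary input $q$, we measure the violation of (9) by
$$\delta_N=\max_{0\le T\le N}\ \max_{M\in\mathcal M,\ \|M\|\le1}\Big(-\sum_{k=0}^T\rho^{-2k}r(k)^\top Mr(k)\Big)\ \ge 0 .$$
It is zero exactly when the constraints hold up to time $N$.

**Assumption 2.** An LTI base controller is known, with matrices $P_0\succ0$ and $M_0\in\mathcal M$, such that $\zeta_0=(x_e,\xi_0)$ satisfies
$$|\zeta_0^+|_{P_0}^2-\rho^2|\zeta_0|_{P_0}^2+r^\top M_0r<0\qquad\text{for all }(\zeta_0,q)\ne0 \tag{11}$$
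when $u=u_0$ and the disturbances vanish.

This is the strict form of the initialization that Gu et al. require. If an RNN satisfies their LMI strictly, then setting the outputs of its loop-transformed activations to zero gives such a controller. By strictness, there is $\gamma_0\ge0$ such that, for arbitrary $u$ and zero disturbances, the left side of (11) is at most $\gamma_0\|u-u_0\|^2$.

The gated controller is again (3)–(5), now with $t,\hat x\in\mathbb R^{n_e}$ and with $B_{e2}$ in place of $B_G$. On $(x_e,\hat x,t,q)$ define
$$\begin{aligned}E_+&=\begin{bmatrix}A_e&0&-I&B_{e1}\end{bmatrix},\\ E&=\begin{bmatrix}I&-I&0&0\end{bmatrix},\\ R&=\begin{bmatrix}C_{e1}&0&0&D_{e1}\end{bmatrix},\end{aligned}\qquad
H=\begin{bmatrix}0&I&0&0\\C_{e2}&0&0&0\\0&0&I&0\end{bmatrix}.$$
The robust stability condition is
$$P\succ0,\quad M\in\mathcal M,\quad E_+^\top PE_+-\rho^2E^\top PE+R^\top MR+H^\top\Sigma H\prec0 . \tag{12}$$
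It is jointly linear in $(P,M,\Sigma)$. Hence
$$\mathcal C_R=\{(\theta,\Sigma):\text{(12) holds for some }P,M\}$$
is convex, and it can be used in (7). We compare it with the RNNs that have a certificate in the following sense.

**Definition 4.1.** Connect an RNN $K$, without a gate, to (10), and add a disturbance $d_\xi$ to its hidden-state update. Write $\zeta=(x_e,\xi)$ and $d=(d_x,d_y,d_\xi)$. A *certificate at rate $\rho$* consists of a function $V$, a matrix $M\in\mathcal M$ and a constant $c$ such that, for all $\zeta,q,d$,
$$\begin{gathered}\|\zeta\|^2\le V(\zeta)\le c\|\zeta\|^2,\\ V(\zeta^+)-\rho^2V(\zeta)+r^\top Mr+\|\zeta\|^2+\|q\|^2\le c\|d\|^2 .\end{gathered}\tag{13}$$

The inequality is evaluated with the true activation. The function $V$ need not be quadratic or even continuous.

**Theorem 4.1 (Joint Convexity over All Multipliers).** *Let Assumption 2 hold.*

*(a) Let $(P,M,\Sigma)$ satisfy (12), and let $\theta$ be arbitrary. If $\Delta$ satisfies (9), then every closed-loop trajectory of (8) and $\pi_{\theta,\Sigma}$ satisfies*
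$$\|x(k)\|\le\sqrt{\frac{\lambda_{\max}(P_0)+\gamma_0\lambda_{\max}(P)}{\lambda_{\min}(P_0)}}\ \rho^k\|x(0)\| . \tag{14}$$
*Moreover, there is a constant $c$, independent of $\theta$, such that for all $N$ and all inputs $q,d_x,d_y$ in (10),*
$$\|(x_e,\xi_0,\xi,u)\|_{\rho,N}^2\le c\big(\|x_e(0)\|^2+\delta_N+\|(d_x,d_y)\|_{\rho,N}^2\big). \tag{15}$$
*Both bounds remain valid if $\theta$ changes at every time step.*

*(b) Every RNN $K$ with a certificate at rate $\rho$ is reproduced by a member of $\mathcal C_R$ whose network has the same neurons as $K$ and $n_e$ more hidden states.*

The proof is in Appendices A.2 and A.3. For fixed $\theta$, it also shows that $\|\hat x(k)\|$ and $|s(k)|^{1/2}$ are $O(\rho^k)\|x(0)\|$ in the setting of (14).

One base controller serves for every $K$ in part (b). The multiplier $M_0$ certifies that the plant tolerates input perturbations of finite weighted energy. The multiplier $M$ certifies that the gate releases only finite weighted energy. The two never appear in the same inequality, which is why $M$ can be a convex variable.

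We next identify which networks have certificates.

**Definition 4.2.** An RNN is *internally robustly stabilizing at rate $\rho$* if there is a constant $c$ such that the loop of Definition 4.1 satisfies
$$\|\zeta\|_{\rho,N}^2\le c\big(\|\zeta(0)\|^2+\delta_N+\|d\|_{\rho,N}^2\big) \tag{16}$$
for all $N$, $\zeta(0)$, $q$ and $d$.

**Assumption 3.** For every $x_e$ there is a $q$ such that $r^\top Mr\ge0$ for all $M\in\mathcal M$.

For norm bounds and for sectors containing zero, $q=0$ will do.

**Theorem 4.2.** *Let Assumption 2 hold, and let $K$ be an RNN.*

*(a) Suppose there are $\rho_1<\rho$, $M\in\mathcal M$ and a Lipschitz function $U$, with $U(0)=0$ and $U(\zeta)\ge\|\zeta\|$, such that*
$$U(\zeta^+)^2-\rho_1^2U(\zeta)^2+r^\top Mr\le0\qquad\text{for all }(\zeta,q)\text{ when }d=0. \tag{17}$$
*Then $K$ has a certificate at rate $\rho$.*

*(b) Let Assumption 3 hold. Suppose that $\rho=1$, or that $\phi$ is positively homogeneous, as ReLU and leaky ReLU are. Then $K$ has a certificate at rate $\rho$ if and only if it is internally robustly stabilizing at rate $\rho$.*

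The proof is in Appendix A.4.

In proving their main theorem, Gu et al. show that their LMI at rate $\rho_1$ implies (17), up to scaling, with a positive definite quadratic $U^2$. An LMI that holds strictly at rate $\rho$ also holds at some $\rho_1<\rho$. Thus $\mathcal C_R$ covers their strictly feasible controllers for all linearization points and all multipliers at once. Under the hypotheses of part (b), it covers every internally robustly stabilizing RNN.

**Remark 4.1.** Definition 4.2 concerns all signals allowed by the IQCs, rather than one particular $\Delta$. For norm-bounded blocks it has an equivalent operator form. Suppose that $r=(p,q)$ and $D_{G1}=0$, that $\mathcal M$ is generated by the forms $\|p_i\|^2-\|q_i\|^2$, and that no block row of $C_{G1}$ is zero. Then (16) holds if and only if the same bound without $\delta_N$ holds uniformly over all causal bounded block-diagonal $\Delta$ satisfying (9). See Appendix A.6.

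**Remark 4.2.** For activations such as $\tanh$, we do not prove the equivalence in Theorem 4.2(b) at a prescribed $\rho<1$. It does hold at rate $1$. A certificate at rate $1$, and Assumption 2 at rate $1$, both persist for all $\rho$ close enough to $1$ (see Step 1 in Appendix A.3). Such networks are therefore reproduced at some rate $\rho<1$.

The gate uses a quadratic form and a square root. Both can be replaced by neurons.

**Proposition 4.1 (ReLU Realization).** *For each $\varepsilon\in(0,1)$, the gate can be replaced by an explicit bias-free multilayer ReLU network with $O\big((n_e+n_y+n_g)^3/\varepsilon^2\big)$ neurons, whose weights depend continuously on $\Sigma$. Under Assumption 2, bounds (14) and (15) then hold for every $\varepsilon$. Theorem 4.1(b) holds for all $\varepsilon$ below a positive threshold that depends on $K$.*

If $\phi$ is ReLU, the whole controller is then of the form (2). The budget amplitude $|s|^{1/2}$ of this realization is only guaranteed the rate $\sqrt{(1+\varepsilon)(\rho^2+\varepsilon)}$. The proof is in Appendix A.7.

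## 5 Analytical Example

Consider a plant with three scalar uncertainty blocks:
$$\begin{gathered}
(x_1,x_2,x_3)^+=q,\qquad x_4^+=x_3+u_1,\qquad x_5^+=x_3-u_1,\qquad x_6^+=x_1+x_2+u_2,\\
p=(x_4,x_5,x_6),\qquad y=(x_1-x_2,\ x_3).
\end{gathered}\tag{18}$$
Let $r^\top Mr=\sum_{i=1}^3m_i(p_i^2-q_i^2)$ with $m_i\ge0$. Define two static controllers $K_\pm$ by $u=\pm(y_2,-y_1)$.

For any controller, let $\kappa$ be the value of $u_1$ when its state is zero and $y=(0,1)$. Thus $K_\pm$ have $\kappa=\pm1$.

**Proposition 5.1.** *For every $\rho\in(0,1]$, both $K_+$ and $K_-$ satisfy Assumption 2. Consider any time-invariant state-space controller, of any size, that stays at zero with $u=0$ while $y=0$. Suppose its undisturbed closed loop satisfies*
$$V(\zeta^+)-\rho^2V(\zeta)+r^\top Mr\le0\qquad\text{for all }(\zeta,q),$$
*with $V$ positive definite and $M\in\mathcal M$. Then $\frac12\le|\kappa|\le\frac32$ and $\kappa(m_2-m_1)>0$.*

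The proof is in Appendix A.8. The proposition has three consequences.

- Each convex set of Gu et al. contains controllers with only one sign of $\kappa$. A sequence of overlapping such sets therefore cannot lead from $K_+$ to $K_-$.
- Alternating between the controller and the multiplier cannot change the sign of $\kappa$, because each determines it.
- No convex set, mapped to controllers so that $\kappa$ varies continuously, can contain $K_+$ and $K_-$ and consist only of controllers certified in this way.

In contrast, take $K_+$ as the base controller. By Theorems 4.1 and 4.2(a), the set $\mathcal C_R$ with $n_\xi=6$ contains parameters reproducing each of $K_+$ and $K_-$. The straight segment between them consists of controllers satisfying (14) and (15). By continuity, one of these has $\kappa=0$. It is robustly stable, although no single multiplier certifies it in the sense of Proposition 5.1.

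## 6 Conclusion

Given one strictly certified linear controller, a budget gate reduces robustly stable RNN synthesis to one LMI that is jointly linear in all its variables and independent of the weights. The resulting convex set reproduces every RNN with a certificate. For ReLU networks under Assumption 3, this means every internally robustly stabilizing one.

Finding the base controller remains a separate and generally nonconvex task. The result prescribes a decay rate but not a disturbance gain. Open questions include the converse for non-homogeneous activations at a prescribed rate below one, and the behavior of the method in training experiments.

## References

Barbara, N. H.; Wang, R.; Megretski, A.; and Manchester, I. R. 2025. React to surprises: Stable-by-design neural feedback control and the Youla-REN. arXiv:2506.01226.

Bolychev, A.; Malaniya, G.; Yaremenko, G.; Krasnaya, A.; and Osinenko, P. 2025. A universal policy wrapper with guarantees. arXiv:2505.12354.

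Calafiore, G. C.; and El Ghaoui, L. 2026. Implicit neural networks as static controllers: Certificates and performance separation. arXiv:2607.11122.

Donti, P. L.; Roderick, M.; Fazlyab, M.; and Kolter, J. Z. 2021. Enforcing robust control guarantees within neural network policies. *ICLR*.

Furieri, L.; Shenoy, S.; Saccani, D.; Martin, A.; and Ferrari-Trecate, G. 2025. MAD: A magnitude and direction policy parametrization for stability constrained reinforcement learning. arXiv:2504.02565.

Gu, F.; Yin, H.; El Ghaoui, L.; Arcak, M.; Seiler, P.; and Jin, M. 2022. Recurrent neural network controllers synthesis with stability guarantees for partially observed systems. *AAAI*. arXiv:2109.03861.

Hannaford, B.; and Ryu, J.-H. 2002. Time-domain passivity control of haptic interfaces. *IEEE Trans. Robotics and Automation* 18.

Hu, B.; and Zheng, Y. 2022. Connectivity of the feasible and sublevel sets of dynamic output feedback control with robustness constraints. arXiv:2203.11177.

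James, M. R.; and Baras, J. S. 1995. Robust $H_\infty$ output feedback control for nonlinear systems. *IEEE Trans. Automatic Control* 40.

Junnarkar, N.; Yin, H.; Gu, F.; Arcak, M.; and Seiler, P. 2022. Synthesis of stabilizing recurrent equilibrium network controllers. arXiv:2204.00122.

Junnarkar, N.; Arcak, M.; and Seiler, P. 2024. Synthesizing neural network controllers with closed-loop dissipativity guarantees. arXiv:2404.07373.

Junnarkar, N.; Sonmez, Y.; and Arcak, M. 2026. Learning neural network controllers with certified robust performance via adversarial training. arXiv:2604.01188.

Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization* 26.

Li, T.; Yang, R.; Qu, G.; Lin, Y.; Low, S.; and Wierman, A. 2022. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341.

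Megretski, A.; and Treil, S. 1993. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Mathematical Systems, Estimation, and Control* 3.

Saccani, D.; Furieri, L.; and Ferrari-Trecate, G. 2026. Stability-preserving online adaptation of neural closed-loop maps. arXiv:2603.22469.

Savkin, A. V.; and Petersen, I. R. 1995. Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty. *IEEE Trans. Automatic Control* 40.

Savkin, A. V.; and Petersen, I. R. 1996. Model validation for robust control of uncertain systems with an integral quadratic constraint. *Automatica* 32.

Scherer, C.; Gahinet, P.; and Chilali, M. 1997. Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Automatic Control* 42.

Wang, R.; Barbara, N. H.; Revay, M.; and Manchester, I. R. 2023. Learning over all stabilizing nonlinear controllers for a partially-observed linear system. *IEEE Control Systems Letters* 7.

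Willems, J. C. 1972. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* 45.

# Supplementary Material

## A Proofs

### A.1 Preliminaries

In Appendices A.1–A.4 we drop the subscript $e$ from the state and the matrices of (10). We use two elementary facts.

**(F1)** If a quadratic form satisfies $Q(a,0)<0$ for all $a\ne0$, then $Q(a,a')\le-\eta\|a\|^2+c\|a'\|^2$ for some $\eta,c>0$. This follows from Young's inequality.

**(F2)** If $W(k+1)-\rho^2W(k)+a(k)\le0$ for $0\le k\le N$, then telescoping gives
$$\rho^{-2N}W(N+1)+\sum_{k=0}^N\rho^{-2k}a(k)\le\rho^2W(0).$$

Taking $\zeta_0=0$ in (11) shows that $r^\top M_0r<0$ when $x=0$ and $q\neq0$. Apply (F1) to (11) and to this fact. We obtain $\eta_0,c_0>0$ such that, along (3) and (10),
$$|\zeta_0^+|_{P_0}^2-\rho^2|\zeta_0|_{P_0}^2+r^\top M_0r+\eta_0\|\zeta_0\|^2\le c_0\|(u-u_0,d_x,d_y)\|^2, \tag{19}$$
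$$r^\top M_0r\le-\eta_0\|q\|^2+c_0\|x\|^2 . \tag{20}$$

To see that $L_0$ exists, suppose $A_0v=zv$ and $C_0v=0$ for a complex $v\ne0$. With $\zeta_0=(0,v)$ and $q=0$, the base closed loop has $r=0$ and $\zeta_0^+=z\zeta_0$. Adding (11) for the real and imaginary parts gives $|z|<\rho$. So all unobservable modes of $(A_0,C_0)$ have modulus less than $\rho$, and the remaining modes can be placed by $L_0$.

To cover Proposition 4.1 at the same time, we prove Theorem 4.1 for *gates with tolerance* $\varepsilon\in[0,1)$. In such a gate, the equations for $b$ and $s^+$ in (5) are replaced by any rule satisfying
$$\begin{aligned}
0&\le\rho^2s+h^\top\Sigma h-b\le\varepsilon\big(|s|+\|\Sigma\|\,\|h\|^2\big),\\
0&\le b-\|g\|^2-s^+\le\varepsilon\big(|b|+\|g\|^2\big).
\end{aligned}\tag{21}$$
The gate (5) is the case $\varepsilon=0$.

### A.2 Proof of Theorem 4.1(a)

Let $e=x-\hat x$. Then $e^+=Ax+B_1q-t+d_x$ and $h=(\hat x,\,C_2x+d_y,\,t)$. By (12) and (F1), there is $c_1$ such that
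$$|e^+|_P^2-\rho^2|e|_P^2+r^\top Mr+h^\top\Sigma h\le c_1\|(d_x,d_y)\|^2 ,$$
whatever the value of $t$. Since $e(0)=x(0)$, (F2) gives, for all $T\le N$,
$$\sum_{k=0}^T\rho^{-2k}h(k)^\top\Sigma h(k)\le\Omega_N:=\rho^2|x(0)|_P^2+\|M\|\delta_N+c_1\|(d_x,d_y)\|_{\rho,N}^2 .$$
The left inequalities in (21) and $s(0)=0$ then give
$$\rho^{-2T}b(T)\le\Omega_N-\sum_{k<T}\rho^{-2k}\|g(k)\|^2 .$$

If $g$ is not identically zero on $[0,N]$, let $T$ be the last time in this interval with $g(T)\ne0$. The clipping forces $b(T)>0$ and $\|g(T)\|^2\le b(T)$. In either case,
$$\|g\|_{\rho,N}^2\le\Omega_N . \tag{22}$$

Both $u-u_0$ and $\xi^+$ are subvectors of $g$. Applying (F2) to (19) and using (22) yields
$$\eta_0\|\zeta_0\|_{\rho,N}^2\le\rho^2|\zeta_0(0)|_{P_0}^2+\|M_0\|\delta_N+c_0\Omega_N+c_0\|(d_x,d_y)\|_{\rho,N}^2 .$$
Since $u_0$ is linear in $(\zeta_0,d_y)$, this and (22) prove (15).

In the setting of (14), the disturbances and $\delta_N$ vanish, so $\Omega_N=\rho^2|x(0)|_P^2$. The definition of $\gamma_0$, together with (F2) and (22), gives
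$$|\zeta_0(k)|_{P_0}^2\le\rho^{2k}\big(|\zeta_0(0)|_{P_0}^2+\gamma_0|x(0)|_P^2\big).$$
This implies (14), because $\psi(0)=0$ and $\xi_0(0)=0$. The argument never used how $(\xi^\sharp,u^\sharp,t)$ is produced, so $\theta$ may vary arbitrarily in time.

Finally, fix $\theta$. Then $t$ is a Lipschitz function of $(\xi,y)$ that vanishes at zero. So $\hat x$ and $h$ also satisfy a bound of the form (15), with a constant depending on $\theta$. From (21),
$$|s^+|\le(1+\varepsilon)(\rho^2+\varepsilon)|s|+4\|\Sigma\|\,\|h\|^2+2\|g\|^2 .$$
Iterating this inequality gives the rates for $|s|^{1/2}$ stated in Section 4. ∎

### A.3 Proof of Theorem 4.1(b)

Write $K$ as $\xi_K^+=f_\xi(\xi_K,y)$ and $u=f_u(\xi_K,y)$. Both maps are Lipschitz and vanish at zero. We replace the storage function $V$ by a quadratic estimation cost that dominates it, and then show that this cost pays for the actions of $K$.

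**Step 1: a margin in the rate.** Let $(V,M,c)$ be the certificate. Choose $\lambda\in(0,\rho)$ larger than the spectral radius of $A_0-L_0C_0$, with $\rho^2-\lambda^2\le1/(2c)$. Then $2(\rho^2-\lambda^2)V(\zeta)\le\|\zeta\|^2$, so $(2V,2M,2c)$ is a certificate at rate $\lambda$. Rename it $(V,M,c)$.

With $r=C_1x+D_1q$, define the quadratic form
$$\ell(x,q,d_x,y)=2c\big(\|d_x\|^2+\|y-C_2x\|^2\big)-r^\top Mr-\tfrac12\big(\|x\|^2+\|q\|^2\big).$$
Use (13) with $d_y=y-C_2x$ and $d_\xi=0$. For all values of the variables,
$$\lambda^2V(x,\xi_K)+\ell(x,q,d_x,y)\ge V(x^+,\xi_K^+)+\tfrac12\big(\|x\|^2+\|q\|^2\big)+c\|y-C_2x\|^2, \tag{23}$$
where $x^+=Ax+B_1q+B_2f_u(\xi_K,y)+d_x$. Fix $\eta>0$ such that $\frac12\|x\|^2+c\|y-C_2x\|^2\ge2\eta\|y\|^2$ for all $x,y$.

**Step 2: a quadratic fixed point.** Let $\mathcal P$ be the set of symmetric matrices $P$ with
$$V(x,0)\le|x|_P^2\le2c\|x\|^2\qquad\text{for all }x.$$
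It is compact, it contains $2cI$, and its members satisfy $P\succeq I$. For $P\in\mathcal P$ put
$$\Phi_P(x',\hat x,y)=\min_{x,q}\Big\{\lambda^2|x-\hat x|_P^2+\ell\big(x,\,q,\,x'-Ax-B_1q,\,y\big)\Big\}. \tag{24}$$

When $\hat x=0$ and $y=0$, inequality (23) with $\xi_K=0$ shows that the expression in braces is at least
$$V(x',0)+\tfrac12\big(\|x\|^2+\|q\|^2\big).$$
Taking $x'=0$ shows that its Hessian in $(x,q)$ is at least $I$. Hence the minimum in (24) is attained for all arguments, and $\Phi_P$ is a quadratic form that depends continuously on $P$.

Define $\mathcal TP$ by $|x'|_{\mathcal TP}^2=\Phi_P(x',0,0)$. The same lower bound gives $|x'|_{\mathcal TP}^2\ge V(x',0)$. The choice $x=0$, $q=0$ gives $\mathcal TP\preceq2cI$. Thus $\mathcal T$ maps $\mathcal P$ into itself. It is also continuous and order preserving. The sequence $\mathcal T^j(2cI)$ therefore decreases to a fixed point $P\in\mathcal P$.

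For this $P$, completing the square in $x'$ gives a linear map $F$ and a quadratic form $\mu$ with
$$\Phi_P(x',\hat x,y)=|x'-F(\hat x,y)|_P^2+\mu(\hat x,y). \tag{25}$$

**Step 3: feasibility of the LMI.** Given $(x,\hat x,q)$, put $y=C_2x$ and $x'=Ax+B_1q$. Using $(x,q)$ as a candidate in (24) gives
$$\begin{aligned}&|Ax+B_1q-F(\hat x,y)|_P^2-\rho^2|x-\hat x|_P^2+r^\top Mr+\mu(\hat x,y)\\&\qquad\le-(\rho^2-\lambda^2)|x-\hat x|_P^2-\tfrac12\big(\|x\|^2+\|q\|^2\big).\end{aligned}$$
The right side is negative definite in $(x,\hat x,q)$. Define $\Sigma_*$ by
$$h^\top\Sigma_*h=\mu(\hat x,y)-\tau\|t-F(\hat x,y)\|^2 .$$
Apply (F1) with $t-F(\hat x,y)$ as the second variable. For large $\tau$, the triple $(P,M,\Sigma_*)$ satisfies (12), and so does every positive multiple of it.

**Step 4: the earnings along $K$.** Fix any sequence $y$, and let $\xi_K$ and $u$ be the response of $K$. Starting from zero, define $\xi_0$ by (3) and
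$$\hat x^+=F(\hat x,y)+B_2u,\qquad J^+=\lambda^2J+\mu(\hat x,y)-2\eta\|y\|^2 .$$
Call this the reference run. We claim that, at every time,
$$|x-\hat x|_P^2+J\ge V(x,\xi_K)\qquad\text{for all }x. \tag{26}$$

At time zero this holds because $P\in\mathcal P$. Assume it at the current time, and take any vector $x^+$. Let $(x,q)$ attain the minimum in (24) for $x'=x^+-B_2u$, and put $d_x=x'-Ax-B_1q$. By (25), (26) and (23), in this order,
$$\begin{aligned}
|x^+-\hat x^+|_P^2+\mu(\hat x,y)+\lambda^2J
&=\lambda^2\big(|x-\hat x|_P^2+J\big)+\ell(x,q,d_x,y)\\
&\ge\lambda^2V(x,\xi_K)+\ell(x,q,d_x,y)\\
&\ge V(x^+,\xi_K^+)+2\eta\|y\|^2 .
\end{aligned}$$
This is (26) at the next time. Setting $x=\hat x$ in (26) gives
$$J\ge\|\hat x\|^2+\|\xi_K\|^2 . \tag{27}$$

**Step 5: the state of the base controller.** On the reference run,
$$\xi_0^+=(A_0-L_0C_0)\xi_0+(B_0-L_0D_0)y+L_0u .$$
By the choice of $\lambda$, (F1), (27) and the Lipschitz bound on $f_u$, there are $Q\succ0$ and $c_2>0$ with
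$$|\xi_0^+|_Q^2\le\lambda^2|\xi_0|_Q^2+c_2\big(J+\|y\|^2\big).$$
Put
$$\eta_1=\min\Big\{\frac{\rho^2-\lambda^2}2,\ \eta\Big\},\qquad \tilde J=J+\frac{\eta_1}{c_2}|\xi_0|_Q^2,\qquad Y=\tilde J+\|y\|^2 .$$
Then
$$\rho^2\tilde J+\mu(\hat x,y)-\tilde J^+\ge(\rho^2-\lambda^2)\tilde J+2\eta\|y\|^2-\eta_1\big(J+\|y\|^2\big)\ge\eta_1Y . \tag{28}$$

Let $h=(\hat x,y,F(\hat x,y))$ and $g^\sharp=(u-u_0,\ \xi_K^+,\ \hat x^+)$. By (27), $Y$ dominates a positive multiple of $\|(\xi_K,\hat x,\xi_0,y)\|^2$. Together with (28), this gives a constant $c_3$, independent of time and of the sequence $y$, such that
$$\max\big\{\|h\|^2,\ \|g^\sharp\|^2,\ \tilde J^+\big\}\le c_3Y . \tag{29}$$

**Step 6: the gate never clips.** Give the network the hidden state $(\xi_K,\xi_F)$, with $\xi_F\in\mathbb R^{n_e}$, and the read-outs
$$t=F(\xi_F,y),\qquad u^\sharp=f_u(\xi_K,y),\qquad \xi^\sharp=\big(f_\xi(\xi_K,y),\ t+B_2u^\sharp\big).$$
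This has the form (4) and uses only the neurons of $K$. Take $\Sigma=a\Sigma_*$ with any $a\ge8n_gc_3/\eta_1$. Let the tolerance satisfy
$$\varepsilon<\rho^2,\qquad \varepsilon\big(1+c_3\|\Sigma_*\|\big)\le\frac{\eta_1}2,\qquad \varepsilon\Big(c_3+\frac{\eta_1}2\Big)\le\frac{\eta_1}4 .$$

We show by induction that the states of the gated controller agree with the reference run, that $\xi_F=\hat x$, and that $s\ge a\tilde J$. This holds at time zero. If it holds at the current time, then $s\ge0$, the vector to be clipped is $g^\sharp$, and $h^\top\Sigma h=a\mu(\hat x,y)$. By (21), (28) and (29),
$$b\ge(\rho^2-\varepsilon)a\tilde J+a\mu(\hat x,y)-\varepsilon a\|\Sigma_*\|c_3Y\ge a\Big(\tilde J^++\frac{\eta_1}2Y\Big)\ge n_g\|g^\sharp\|^2 .$$
Hence no entry is clipped. The input and the next states therefore agree with the reference run. Finally,
$$s^+\ge(1-\varepsilon)b-2\|g^\sharp\|^2\ge a\tilde J^++a\Big[\frac{\eta_1}2-\varepsilon\Big(c_3+\frac{\eta_1}2\Big)-\frac{\eta_1}4\Big]Y\ge a\tilde J^+ .$$
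This closes the induction. Since $y$ was arbitrary, $\pi_{\theta,\Sigma}$ reproduces $K$. ∎

### A.4 Proof of Theorem 4.2

Write the closed loop as $\zeta^+=f(\zeta,q,d)$. The map $f$ is Lipschitz and vanishes at zero, and $(d_x,d_\xi)$ enters it additively.

**(a)** Choose $\vartheta>1$ with $\vartheta\rho_1^2<\rho^2$, and put $V=U^2/\vartheta$. Lipschitz continuity and Young's inequality give
$$V(\zeta^+)\le U\big(f(\zeta,q,0)\big)^2+C\|d\|^2$$
for some $C$. By (17),
$$V(\zeta^+)-\rho^2V(\zeta)+r^\top Mr\le-\big(\rho^2/\vartheta-\rho_1^2\big)\|\zeta\|^2+C\|d\|^2 .$$
Add $\alpha$ times (20), with $\alpha>0$ small. The multiplier becomes $M+\alpha M_0\in\mathcal M$. The right side becomes at most $-\eta'(\|\zeta\|^2+\|q\|^2)+C\|d\|^2$ for some $\eta'>0$. Since $V$ lies between two positive multiples of $\|\zeta\|^2$, multiplying by a large constant gives (13).

**(b)** A certificate implies (16) by (F2). Conversely, assume (16). Summing (20) gives
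$$\eta_0\|q\|_{\rho,N}^2\le c_0\|x\|_{\rho,N}^2+\|M_0\|\delta_N .$$
After enlarging $c$, we therefore have
$$\|(\zeta,q)\|_{\rho,N}^2\le c\big(\|\zeta(0)\|^2+\delta_N+\|d\|_{\rho,N}^2\big). \tag{30}$$
For a trajectory $\omega$ with $T\ge1$ steps, define the affine function
$$\Gamma_\omega(M)=\sum_{k=0}^{T-1}\rho^{-2k}\big(\|\zeta(k)\|^2+\|q(k)\|^2-c\|d(k)\|^2+r(k)^\top Mr(k)\big).$$
Call $\omega$ a *loop* if $\zeta(0)=\zeta(T)=0$.

*Loops can be added.* Let $\omega$ and $\omega'$ be loops, where $\omega$ has $T$ steps. Follow $\omega$ by $\omega'$ with all its signals multiplied by $\rho^T$. The result is a loop, because $\rho=1$ or $f$ is positively homogeneous. Its function is $\Gamma_\omega+\Gamma_{\omega'}$.

*Each loop has a multiplier.* Let $\mathcal M_c=\{M\in\mathcal M:\|M\|\le c\}$, which is compact and convex. For a loop $\omega$ put
$$v=\max_{M\in\mathcal M,\ \|M\|\le1}\Big(-\sum_{k<T}\rho^{-2k}r(k)^\top Mr(k)\Big)\ge0 .$$
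The sum of $j$ copies of $\omega$ has $\delta_{jT-1}\le jv+\|r\|_{\rho,T-1}^2$, where the last term accounts for an incomplete copy. By (30),
$$j\,\Gamma_\omega(0)\le c\big(jv+\|r\|_{\rho,T-1}^2\big).$$
Letting $j\to\infty$ gives $\min_{\mathcal M_c}\Gamma_\omega=\Gamma_\omega(0)-cv\le0$.

*One multiplier serves all loops.* Take finitely many loops $\omega_i$. By the previous two paragraphs,
$$\min_{M\in\mathcal M_c}\sum_i\alpha_i\Gamma_{\omega_i}(M)\le0$$
for all nonnegative integers $\alpha_i$. By scaling and continuity, this holds for all $\alpha$ in the probability simplex. The minimax theorem then gives $M\in\mathcal M_c$ with $\Gamma_{\omega_i}(M)\le0$ for every $i$. By compactness of $\mathcal M_c$, there is one $M$ with $\Gamma_\omega(M)\le0$ for all loops $\omega$.

*The storage function.* Fix this $M$ and define
$$V(\zeta)=\rho^{-2}\sup\big\{\Gamma_\omega(M):\omega\text{ starts at }\zeta\text{ and ends at }0\big\}.$$
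The set is nonempty, since a disturbance can reset the state in one step.

For the upper bound, prepend to any such $\omega$ the step from $0$ to $\zeta$ with $q=0$, $d_y=0$ and $(d_x,d_\xi)=\zeta$. This creates a loop, so $-c\|\zeta\|^2+\rho^{-2}\Gamma_\omega(M)\le0$. Hence $V(\zeta)\le c\|\zeta\|^2$.

For the lower bound, start at $\zeta$, take $d=0$, and choose each $q(k)$ by Assumption 3. Then $\delta_N=0$ for all $N$, so (30) gives $\rho^{-T}\zeta(T)\to0$. At time $T\ge1$, reset the state to zero using $q=0$, $d_y=0$ and $(d_x,d_\xi)=-f(\zeta(T),0,0)$. The resulting trajectory satisfies
$$\Gamma_\omega(M)\ge\|\zeta\|^2-C\rho^{-2T}\|\zeta(T)\|^2,$$
with $C$ independent of $T$. Hence $V(\zeta)\ge\rho^{-2}\|\zeta\|^2\ge\|\zeta\|^2$.

Finally, prepend an arbitrary step from $\zeta$ to $\zeta^+$ to the trajectories from $\zeta^+$ to $0$. Taking the supremum gives
$$\rho^2V(\zeta)\ge\|\zeta\|^2+\|q\|^2-c\|d\|^2+r^\top Mr+V(\zeta^+),$$
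which completes (13). ∎

### A.5 Proof of Theorem 3.1

The plant (1) is the case in which $q$, $r$ and $\psi$ are absent. Assumption 1 then gives Assumption 2 by the Lyapunov theorem, and (12) reduces to (6). Part (a) follows from Theorem 4.1(a).

For part (b), let $f$ be the undisturbed closed-loop map. Choose $\rho_2\in(\rho_1,\rho)$ and $T\ge1$ with $c'\rho_1^T\le\rho_2^T$. Put
$$U(\zeta)=\max_{0\le j<T}\rho_2^{-j}\|f^j(\zeta)\| .$$
This function is Lipschitz, vanishes at zero, and is at least $\|\zeta\|$. Since $\rho_2^{-T}\|f^T(\zeta)\|\le\|\zeta\|$, it satisfies $U(f(\zeta))\le\rho_2U(\zeta)$. Now apply Theorem 4.2(a) and Theorem 4.1(b). ∎

### A.6 Proof of the Equivalence in Remark 4.1

One direction holds because $\delta_N=0$ for every admissible $\Delta$. For the other, take any trajectory on $[0,N]$. Each block satisfies
$$\sum_{k\le T}\rho^{-2k}\big(\|p_i(k)\|^2-\|q_i(k)\|^2\big)\ge-\delta_N\qquad\text{for }T\le N.$$

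Choose $x_*$ such that every block of $C_{G1}x_*$ has norm at least one. Prepend a step from the state $(\rho^{-1}\sqrt{\delta_N}\,x_*,\,0)$ with $q=0$, using a disturbance that lands in $\zeta(0)$. The new initial state and this disturbance have squared norm $O(\delta_N+\|\zeta(0)\|^2)$. Along the lengthened trajectory, all partial sums in (9) are nonnegative.

Define $\Delta_i$ to output the recorded $q_i$ for as long as its input agrees with the recorded $p_i$. From the first disagreement, or after the record ends, it outputs zero. This operator is causal and satisfies (9) for every input. Summation by parts then shows that its $\ell_2$ gain is at most one.

Since $D_{G1}=0$, the closed loop with this $\Delta$ follows the recorded trajectory. The assumed uniform bound, applied to it, gives (16). ∎

### A.7 Proof of Proposition 4.1

Write $\langle\sigma\rangle=\sigma|\sigma|$, and store the budget as a state $\sigma$ with $s=\langle\sigma\rangle$. By Appendices A.2 and A.3, it suffices to implement (21) and the clipping with ReLU neurons.

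*Adding or subtracting one square.* Let $\varepsilon'\in(0,1)$, and define $\Theta_\pm$ by
$$\langle\Theta_\pm(\sigma,a)\rangle=\langle\sigma\rangle\pm a^2-\tfrac{\varepsilon'}2(\sigma^2+a^2).$$
These functions are positively homogeneous. On the unit circle they are bounded and $\frac12$-Hölder, with absolute constants. Interpolating linearly on $n\ge5$ equal sectors of the plane gives an error $O(n^{-1/2})$ on the circle. Hence, for some $n=O(\varepsilon'^{-2})$, the interpolant $\sigma'$ satisfies
$$0\le\langle\sigma\rangle\pm a^2-\langle\sigma'\rangle\le\varepsilon'(\sigma^2+a^2). \tag{31}$$
The interpolant is a linear combination of $n$ conical hat functions. Each has the form $\min(l_1,l_2)_+=(l_1-(l_1-l_2)_+)_+$ with $l_1,l_2$ linear, so each uses two bias-free neurons.

*Chaining.* Starting from $\sigma_0$, apply (31) successively to $a_1,\dots,a_j$, with $\varepsilon'=\varepsilon/(3j)$. Put $S=\sigma_0^2+\sum_ia_i^2$. Since $\sigma_i^2\le(1+\varepsilon')(\sigma_{i-1}^2+a_i^2)$, we have
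$$\sigma_{i-1}^2+a_i^2\le(1+\varepsilon')^jS\le2S .$$
The total error is therefore nonnegative and at most $2j\varepsilon'S\le\varepsilon S$. The chain uses $O(j^3/\varepsilon^2)$ neurons.

*The gate.* Split $\Sigma=\Sigma_+-\Sigma_-$ into its positive and negative spectral parts. Start a chain at $\rho\sigma$. Add the squares of the entries of $\Sigma_+^{1/2}h$, and subtract those of $\Sigma_-^{1/2}h$. Call the output $\beta$, and put $b=\langle\beta\rangle$. Here $S\le|s|+\|\Sigma\|\,\|h\|^2$, so the first line of (21) holds.

The clipping level is $c=\beta_+/\sqrt{n_g}$, and entrywise
$$\operatorname{clip}_c(v)=(v+c)_+-(v-c)_+-c .$$
A second chain starts at $\beta$, subtracts the squares of the entries of $g$, and outputs $\sigma^+$. This gives the second line of (21).

The two chains have lengths $2(2n_e+n_y)$ and $n_g$, which gives the stated size. The weights depend on $\Sigma$ only through $\Sigma_\pm^{1/2}$, and these are continuous in $\Sigma$. ∎

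### A.8 Proof of Proposition 5.1

Under $K_+$ we have $x_4^+=2x_3$, $x_5^+=0$ and $x_6^+=2x_2$. Take $P_0=\operatorname{diag}(a_1,\dots,a_6)\succ0$. The form in (11) is diagonal, and it is negative definite if
$$\begin{gathered}a_1<m_1<\rho^2a_4,\qquad 4a_4<\rho^2a_3,\qquad a_3<m_3<\rho^2a_6,\\ 4a_6<\rho^2a_2,\qquad a_2<m_2<\rho^2a_5 .\end{gathered}$$
These inequalities hold when $(a_1,m_1,a_4,a_3,m_3,a_6,a_2,m_2,a_5)$ is a positive geometric progression with ratio $5/\rho^2$. Exchanging the indices $1\leftrightarrow2$ and $4\leftrightarrow5$ handles $K_-$.

Now take a controller as in the second claim. By (F2), every trajectory from the zero state satisfies
$$\sum_{k=0}^2\rho^{-2k}r(k)^\top Mr(k)\le0 .$$

First apply $q(0)=(1,1,0)$, followed by zeros. Then $y=0$, so $u=0$ and $p(2)=(0,0,2)$. Since $\rho\le1$, this gives $4m_3\le m_1+m_2$. The first step alone gives $m_1+m_2\ge V(\zeta(1))>0$.

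Next apply $q(0)=(0,0,1)$, followed by zeros. At time $1$ the controller state is zero and $y=(0,1)$. So $p_1(2)=1+\kappa$ and $p_2(2)=1-\kappa$, and therefore
$$m_1(1+\kappa)^2+m_2(1-\kappa)^2\le m_3\le\tfrac14(m_1+m_2).$$
Rearranging,
$$2\kappa(m_2-m_1)\ge\big(\kappa^2+\tfrac34\big)(m_1+m_2)>0 .$$
Since $|m_2-m_1|\le m_1+m_2$, it follows that $\kappa^2-2|\kappa|+\frac34\le0$. This is equivalent to $\frac12\le|\kappa|\le\frac32$. ∎
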